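# Hypothesis Testing via Convex Optimization: A Proof without Minimax Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger, Juditsky and Nemirovski proved that in a good observation scheme, two hypotheses given by nonempty convex compact sets of parameters admit an explicit optimal detector: half the log-likelihood ratio of a pair maximizing the Hellinger affinity. The associated test is nearly optimal. We give a short proof of this theorem under the same assumptions. The existence theorem for saddle points is replaced by a three-point concavity inequality on a segment, combined with the Cauchy–Schwarz inequality and Fatou's lemma.

## 1 Introduction

♠ Two known results on testing convex hypotheses reach the same conclusion by very different arguments. Both concern the Hellinger affinity $\int\sqrt{pq}$ of two probability densities.

**Theorem A** [Le Cam, Birgé; see [7, 1] and the account in [3, section 2.3.2]]. *Let $\mathcal P_1,\mathcal P_2$ be convex sets of positive densities, and let the affinity attain its maximum $\epsilon_\star$ over $\mathcal P_1\times\mathcal P_2$ at $(p_*,q_*)$. Then*
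$$\int\sqrt{q_*/p_*}\;p\le\epsilon_\star\quad\forall p\in\mathcal P_1,\qquad \int\sqrt{p_*/q_*}\;q\le\epsilon_\star\quad\forall q\in\mathcal P_2 .$$

**Theorem B** [Goldenshluger, Juditsky, Nemirovski [3, 8]]. *The same inequalities hold when $\mathcal P_\chi=\{p_\mu:\mu\in X_\chi\}$, $\chi=1,2$, where $\{p_\mu\}$ comes from a good observation scheme and $X_1,X_2$ are nonempty convex compact sets of parameters.*

♠ **Similarity.** In both cases, the likelihood ratio test of a closest pair has error probabilities at most $\epsilon_\star$ on the whole composite hypotheses.

♠ **Difference.**

- **A** is a first-order optimality condition, obtained by differentiating the affinity along a mixture of densities. For a recent treatment in terms of Rényi divergences, see [10].
- In **B**, convexity is in the parameter. Mixtures can leave the family, as they do for Gaussian and Poisson observations, so the argument for **A** does not apply. The proofs known to us [3, 6] first establish that a convex-concave function has a saddle point. This takes continuity, coercivity modulo constants, and the Sion–Kakutani theorem. They then identify the detector through the equality case of the Cauchy–Schwarz inequality. The same minimax approach underlies [4, Theorem 3.1] and [5, section 3.1].

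♣ **Contents of the paper.** We prove **B** directly, together with the other claims of the Main Theorem of [8]. We move one point of the closest pair along a segment, and let the detector move with it. Concavity then gives the required bound *exactly*, at every interior point of the segment, and Fatou's lemma carries the bound to the endpoint. This is the Lemma in section 3.1. It replaces all the steps just listed, and involves no differentiation.

The device of perturbing a maximizer and following the opponent's best response is classical in minimax theory; see the proof of [2, Chapter VI, Proposition 2.1]. The variational formula for the affinity and its log-concavity are from [4, Proposition 3.1]. The lower bound on testing errors is Le Cam's inequality [7]. We reprove what we need of these. Our contribution is the observation that in a good scheme the classical device takes a few lines and makes the saddle point machinery unnecessary. We have not seen the theorem proved this way before.

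Section 2 states the results, and section 3 proves them.

## 2 Situation and main result

### 2.1 Good observation schemes

A *good observation scheme* (o.s.) $((\Omega,P),\{p_\mu:\mu\in\mathcal M\},\mathcal F)$ is defined in [8] by the following requirements. All integrals are over $\Omega$ with respect to $P$.

1. $\Omega$ is a Polish space, $P$ is a $\sigma$-finite Borel measure with full support, and $\mathcal M\subset\mathbb R^n$ is convex and relatively open.
2. Each $p_\mu$ is a probability density with respect to $P$, and $p_\mu(\omega)$ is positive and continuous in $(\mu,\omega)$.
3. $\mathcal F$ is a finite-dimensional linear space of continuous functions on $\Omega$. It contains the constants and all the functions $\ln(p_\mu/p_\nu)$, $\mu,\nu\in\mathcal M$.
4. For each $\phi\in\mathcal F$, the function $\mu\mapsto\ln\int e^{\phi}p_\mu$ is finite and concave on $\mathcal M$.

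The Gaussian, Poisson and Discrete schemes and their direct products are good. The journal version [3] also assumes local uniform summability of the densities, which we do not need.

### 2.2 Detector-based tests

Fix nonempty convex compact sets $X_1,X_2\subset\mathcal M$. Hypothesis $H_\chi$ says that the observation $\omega$ has density $p_\mu$ with $\mu\in X_\chi$. The *risk of a test* is the supremum of its error probabilities over both hypotheses.

A *detector* is any Borel function $\phi:\Omega\to\mathbb R$. Its risks are
$$\epsilon_1(\phi)=\sup_{\mu\in X_1}\int e^{-\phi}p_\mu,\qquad \epsilon_2(\phi)=\sup_{\nu\in X_2}\int e^{\phi}p_\nu ,$$
and it is *balanced* if they are equal. The test $\mathcal T_\phi$ accepts $H_1$ if $\phi(\omega)\ge0$, and $H_2$ otherwise. By Markov's inequality, its error probability under $H_\chi$ is at most $\epsilon_\chi(\phi)$.

Put
$$\Phi(\phi;\mu,\nu)=\ln\int e^{-\phi}p_\mu+\ln\int e^{\phi}p_\nu\ \in(-\infty,+\infty].$$
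The problem of finding the best detector is
$$\min_{\phi\ \text{Borel}}\ \sup_{\mu\in X_1,\,\nu\in X_2}\ \tfrac12\Phi(\phi;\mu,\nu).\tag{!}$$
We follow the signs of [3] and of the definition of risks in [8]. The display of (!) in [8] interchanges $\phi$ and $-\phi$, which does not affect the optimal value.

### 2.3 Main result

For $\mu,\nu\in\mathcal M$, let
$$\rho(\mu,\nu)=\int\sqrt{p_\mu p_\nu}\in(0,1],\qquad \phi_{\mu,\nu}=\tfrac12\ln(p_\mu/p_\nu)\in\mathcal F .$$

♠ **Main Theorem** [3, 8]. *Consider a good o.s. and nonempty convex compact sets $X_1,X_2\subset\mathcal M$.*

(i) *The function $\ln\rho$ is concave, and the convex problem*
$$\ln\epsilon_\star=\max_{\mu\in X_1,\,\nu\in X_2}\ln\rho(\mu,\nu)\tag{1}$$
*is solvable.*

(ii) *Let $(\mu_*,\nu_*)$ be any optimal solution to* (1)*, and let $\phi_*=\phi_{\mu_*,\nu_*}$. Then*
$$\epsilon_1(\phi_*)=\epsilon_2(\phi_*)=\epsilon_\star,\tag{2}$$
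*and for all $\mu\in X_1$, $\nu\in X_2$ and all Borel $\phi$,*
$$\Phi(\phi_*;\mu,\nu)\le\Phi(\phi_*;\mu_*,\nu_*)=2\ln\epsilon_\star\le\Phi(\phi;\mu_*,\nu_*).\tag{3}$$
*Thus $\phi_*$ is a balanced optimal solution to* (!)*, the optimal value is $\ln\epsilon_\star$, and $\mathcal T_{\phi_*}$ has risk at most $\epsilon_\star$. For every $a\in\mathbb R$, the test $\mathcal T_{\phi_*-a}$ errs with probability at most $e^a\epsilon_\star$ under $H_1$ and at most $e^{-a}\epsilon_\star$ under $H_2$.*

(iii) *Let $0\le\delta\le1/2$. Suppose that some test, possibly randomized, decides between $p_{\mu_*}$ and $p_{\nu_*}$ with sum of error probabilities at most $2\delta$. Then*
$$\epsilon_\star\le2\sqrt{\delta(1-\delta)}.$$
*In particular, this bound holds whenever some test decides on $H_1,H_2$ with risk at most $\delta$.*

The journal formulation [3, Theorem 2.1] records some further properties of $\Phi$. The proof of the Main Theorem does not use them, and we include them for completeness.

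**Proposition.** *Under the premise of the Main Theorem, the restriction of $\Phi$ to $\mathcal F\times(X_1\times X_2)$ is convex in $\phi$, concave in $(\mu,\nu)$, and continuous. Its saddle points are exactly the points $(\phi_{\mu_*,\nu_*}+c;\mu_*,\nu_*)$, where $c\in\mathbb R$ and $(\mu_*,\nu_*)$ solves* (1)*. The two integrals in $\Phi$ at such a point are equal if and only if $c=0$.*

### 2.4 Repeated observations

**Corollary** [3, 8]. *Under the premise of the Main Theorem, given $K$ i.i.d. observations, the test with detector $\sum_{k=1}^K\phi_*(\omega_k)$ has risk at most $\epsilon_\star^K$. If some test based on $\bar K$ i.i.d. observations has risk at most $\epsilon\in(0,1/4)$, then $\epsilon_\star^K\le(2\sqrt\epsilon)^{K/\bar K}$. The latter quantity is at most $\epsilon$ when*
$$K\ge\frac{2\ln(1/\epsilon)}{\ln(1/\epsilon)-2\ln2}\,\bar K .$$

## 3 Proofs

### 3.1 The segment argument

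For all $\mu,\nu\in\mathcal M$ and every Borel $\phi$, the Cauchy–Schwarz inequality gives
$$\rho(\mu,\nu)^2\le\int e^{-\phi}p_\mu\cdot\int e^{\phi}p_\nu,\tag{4}$$
while by substitution
$$\int e^{-\phi_{\mu,\nu}}p_\mu=\int e^{\phi_{\mu,\nu}}p_\nu=\rho(\mu,\nu).\tag{5}$$

♣ **Lemma.** *In a good o.s., let $X\subset\mathcal M$ be convex and let $\nu\in\mathcal M$. Suppose that $\rho(\cdot,\nu)$ attains its maximum $r$ over $X$ at $\mu_0$. Then*
$$\int e^{-\phi_{\mu_0,\nu}}\,p_{\mu_1}\le r\qquad\forall\mu_1\in X.$$

**Proof.** For $0<t<1$, put $\mu_t=(1-t)\mu_0+t\mu_1\in X$ and $\phi_t=\phi_{\mu_t,\nu}\in\mathcal F$. By (5) and the maximality of $r$,
$$\int e^{-\phi_t}p_{\mu_t}=\int e^{\phi_t}p_\nu\le r .$$
By (4), we have $r^2\le\int e^{-\phi_t}p_{\mu_0}\cdot\int e^{\phi_t}p_\nu$. The second factor is at most $r$, so the first is at least $r$. Assumption 4, applied to $-\phi_t$, now yields
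$$r\ \ge\ \int e^{-\phi_t}p_{\mu_t}\ \ge\ \Big(\int e^{-\phi_t}p_{\mu_0}\Big)^{1-t}\Big(\int e^{-\phi_t}p_{\mu_1}\Big)^{t}\ \ge\ r^{1-t}\Big(\int e^{-\phi_t}p_{\mu_1}\Big)^{t}.$$
Hence $\int e^{-\phi_t}p_{\mu_1}\le r$ for every $t\in(0,1)$. As $t\to0$, we have $\phi_t\to\phi_{\mu_0,\nu}$ pointwise by assumption 2, and Fatou's lemma finishes the proof. ∎

### 3.2 Proof of the Main Theorem

**1°.** By (4) and (5),
$$2\ln\rho(\mu,\nu)=\min_{\phi\in\mathcal F}\Phi(\phi;\mu,\nu).\tag{6}$$
By assumption 4, this is a minimum of concave functions of $(\mu,\nu)$, so it is concave. Further, $1-\rho(\mu,\nu)=\frac12\int(\sqrt{p_\mu}-\sqrt{p_\nu})^2$ is lower semicontinuous by Fatou's lemma. Therefore $\rho$ attains its maximum on the compact set $X_1\times X_2$. This proves (i).

**2°.** The point $\mu_*$ maximizes $\rho(\cdot,\nu_*)$ over $X_1$, and $\nu_*$ maximizes $\rho(\cdot,\mu_*)$ over $X_2$. Since $\phi_{\nu_*,\mu_*}=-\phi_*$, two applications of the Lemma give
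$$\int e^{-\phi_*}p_\mu\le\epsilon_\star\quad\forall\mu\in X_1,\qquad\int e^{\phi_*}p_\nu\le\epsilon_\star\quad\forall\nu\in X_2 .$$
By (5), equality holds at $\mu_*$ and at $\nu_*$. This proves (2) and the first two relations in (3). The last relation in (3) is (4).

By (3), the objective of (!) equals $\ln\epsilon_\star$ at $\phi_*$, and is at least $\ln\epsilon_\star$ at every other detector. Subtracting $a$ from a detector multiplies its two risks by $e^a$ and $e^{-a}$, so the error bounds follow from (2) and Markov's inequality. This proves (ii).

**3°.** Write $p=p_{\mu_*}$ and $q=p_{\nu_*}$, and let $T(\omega)\in[0,1]$ be the probability that the given test accepts $p$. Set
$$u=(1-T)p+Tq,\qquad v=Tp+(1-T)q .$$
Then $s:=\int u$ is the sum of the error probabilities, $\int v=2-s$, and
$$uv=pq+T(1-T)(p-q)^2\ge pq .$$
By the Cauchy–Schwarz inequality and $s\le2\delta\le1$,
$$\epsilon_\star^2=\Big(\int\sqrt{pq}\Big)^2\le\int u\cdot\int v=s(2-s)\le4\delta(1-\delta).$$
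This proves (iii). ∎

**Remark 1.** The proof uses only three properties of the densities: $p_\mu(\omega)$ is positive, it is continuous in $\mu$ for each fixed $\omega$, and assumption 4 holds for the functions $\phi_{\mu,\nu}$. (In (6), it suffices to minimize over these functions.) The dimension of $\mathcal F$, the topology of $\Omega$ and the relative openness of $\mathcal M$ play no role.

**Remark 2.** For $p_\mu=\mathcal N(\mu,I_d)$, we have $\rho(\mu,\nu)=\exp\{-\|\mu-\nu\|_2^2/8\}$, and the integral in the Lemma equals $r\exp\{\frac12(\nu-\mu_0)^T(\mu_1-\mu_0)\}$. In this case the Lemma is the familiar obtuse angle property of the projection $\mu_0$ of $\nu$ onto a convex set.

### 3.3 Proof of the Corollary

By independence and (2), both risks of the summed detector equal $\epsilon_\star^K$.

Step 3° is valid for any pair of densities. Apply it to the $\bar K$-fold products of $p_{\mu_*}$ and of $p_{\nu_*}$, whose affinity is $\epsilon_\star^{\bar K}$. This gives $\epsilon_\star^{\bar K}\le2\sqrt\epsilon$, and hence $\epsilon_\star^K\le(2\sqrt\epsilon)^{K/\bar K}$. Taking logarithms yields the stated condition on $K$. ∎

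### 3.4 Proof of the Proposition

**1°.** Convexity in $\phi$ follows from Hölder's inequality. Finiteness and concavity in $(\mu,\nu)$ follow from assumption 4. A finite convex-concave function on the product of two relatively open convex subsets of finite-dimensional spaces is continuous [9, Theorem 35.1]. As in [4], we apply this fact on $\mathcal F\times(\mathcal M\times\mathcal M)$ to get continuity.

**2°.** Adding a constant to $\phi$ does not change $\Phi$, so by (3) all the listed points are saddle points. By (5), the two integrals at such a point are $e^{-c}\epsilon_\star$ and $e^{c}\epsilon_\star$, which are equal if and only if $c=0$.

Conversely, let $(\bar\phi;\bar\mu,\bar\nu)$ be a saddle point. By (6), for all $\mu\in X_1$ and $\nu\in X_2$,
$$2\ln\rho(\mu,\nu)\le\Phi(\bar\phi;\mu,\nu)\le\Phi(\bar\phi;\bar\mu,\bar\nu)=2\ln\rho(\bar\mu,\bar\nu).$$
Thus $(\bar\mu,\bar\nu)$ solves (1), and (4) is an equality at $(\bar\phi;\bar\mu,\bar\nu)$. It follows that $e^{-\bar\phi}p_{\bar\mu}$ and $e^{\bar\phi}p_{\bar\nu}$ are proportional almost everywhere, that is, $\bar\phi-\phi_{\bar\mu,\bar\nu}$ is almost everywhere constant. This difference is continuous and $P$ has full support, so it is constant everywhere. ∎
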